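# Sharp limits of continuous-time q-learning under Tsallis entropy for drift control with degenerate regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale characterization of Zhang, Li, Xiong and Zhang for regime-switching q-learning presupposes a smooth value function. This paper determines how far that hypothesis can be removed when some regimes carry no noise. We consider undiscounted drift control with compact actions, smooth coefficients, and additive noise whose covariance matrices have a positive definite sum. Let $p$ be the Tsallis order, $\gamma$ the temperature and $\lambda\ge1$ the switching speed. If $p\le2$ and $\lambda\gamma$ is large, the martingale conditions have a unique continuous solution and a Lipschitz optimal policy exists. We then construct one smooth two-regime model in which both conclusions fail when $p\le 2$ and $\lambda\gamma$ is small, and fail at every speed and temperature when $p>2$. For $p>2$, put $\varepsilon=\lambda^{-1}\min\{1,(\lambda\gamma)^{-1/(p-2)}\}$. In this model every continuous q-function has uniform error at least $c\varepsilon$, and every admissible policy loses at least $c\varepsilon^2$ from some initial state. We prove a matching upper bound on the error for the whole class, and on the loss whenever one regime is nondegenerate.

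## 1. Introduction

Continuous-time reinforcement learning describes exploration by randomized controls that earn an entropy reward. Wang, Zariphopoulou and Zhou [15] introduced this formulation for diffusions. Jia and Zhou [6] defined the q-function, which measures the first-order effect of holding an action for a short time, and characterized it by martingale conditions. The q-function contains the gradient of the value function, so the theory depends on the regularity of the latter.

Nondegenerate noise is the usual source of this regularity. Under ellipticity, Reisinger and Zhang [11] constructed Hölder continuous optimal relaxed feedbacks, Tang, Zhang and Zhou [14] analyzed the exploratory Hamilton–Jacobi–Bellman (HJB) equation, and Huang, Wang and Zhou [5] proved convergence of policy iteration. Recently, Asero, Bandini, Cosso and Perelli [1] removed the smoothness hypothesis from q-learning. They treat Shannon entropy and a single regime with an action-independent, locally uniformly elliptic diffusion.

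Tsallis entropy was brought into exploratory control by Donnelly and Jaimungal [4], and into q-learning by Bo, Huang, Yu and Zhang [2]. Zhang, Li, Xiong and Zhang [16] combined it with Markov regime switching. They established policy improvement and a martingale characterization for every order $p\ge1$. Their model allows the volatility to vanish, but their theorems assume a $C^{1,2}$ value function and a continuous q-function. This raises a question specific to their setting. If a regime without noise is soon replaced by a noisy one, do switching and entropy together supply the missing regularity?

Several neighboring results are known. Mitake and Tran [10] homogenized first-order Hamilton–Jacobi systems with fast switching. Ley and Nguyen [8] obtained Lipschitz bounds for systems that couple a uniformly parabolic equation with a degenerate one. Liu and Tadmor [9] found critical thresholds for shock formation in a conservation law with nonlocal damping, which is the closest analogue we know of the mechanism below. For deterministic problems with nonsmooth values, Kunisch and Vásquez-Varas [7] constructed smooth feedbacks whose loss tends to zero on average over initial states. None of these works concerns the interaction of the entropy order with the switching speed.

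We answer the question for drift control with smooth coefficients, compact actions and jointly nondegenerate additive noise (Assumption 2.1). For $p\le2$, a continuous optimal q-function exists once $\lambda\gamma$ exceeds a constant (Theorem 3.2). A single example shows that this condition has the right order, and that no choice of $\lambda$ and $\gamma$ suffices for $p>2$ (Corollary 5.5). The example also attains our upper bounds on the uniform error of continuous q-functions (Theorem 3.2) and, when one regime is nondegenerate, on the uniform loss of admissible policies (Theorem 4.2). The lower bounds hold even when the model is known, so they apply to every algorithm with such outputs. They concern the worst initial state: from any one fixed state, admissible policies can be nearly optimal (Proposition 4.1).

The critical order has an informal explanation. During a noiseless spell of length $1/\lambda$, changing the mean velocity by $v$ can gain about $(v/\lambda)^2$ from the convexity of the continuation value. The entropy cost can be as small as $\gamma v^{\max\{p,2\}}/\lambda$. For $p>2$ the gain always dominates at small $v$.

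Section 2 sets up the problem and collects preliminary estimates. Section 3 studies the q-function, and Section 4 constructs admissible policies with small loss. Section 5 gives the example, and Section 6 concludes.

## 2. Problem Formulation and Preliminaries

### 2.1. Exploratory formulation with degenerate regimes

Fix $T>0$, $p\ge1$, $\gamma>0$ and $\lambda\ge1$. Let $Q=(q_{ij})$ be an irreducible generator on a finite set $\mathcal M$, and let $\alpha$ be a Markov chain with generator $\lambda Q$. Let $W$ and $B$ be Brownian motions in $\mathbb R^n$ and $\mathbb R^d$. These three processes are independent and generate the filtration.

The action space $\mathcal A$ is the closure of a nonempty bounded open subset of a Euclidean space, and $\mathcal P(\mathcal A)$ is the set of probability densities on it. Write $\langle g,\pi\rangle=\int_{\mathcal A}g\pi\,da$. The Tsallis entropy is
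$$S(\pi)=\langle l_p(\pi),\pi\rangle,\qquad l_p(z)=\frac{1-z^{p-1}}{p-1}\quad(p>1),\qquad l_1(z)=-\log z .$$
It is concave and bounded above.

A *control* is a progressively measurable $\mathcal P(\mathcal A)$-valued process with $\mathbb E\int|S(\pi_s)|ds<\infty$. For $\eta\in[0,1]$ and constant matrices $\sigma_i\in\mathbb R^{d\times n}$, consider
$$dX_s=\langle b(s,X_s,\alpha_s,\cdot),\pi_s\rangle ds+\sigma_{\alpha_s}dW_s+\eta\,dB_s,\qquad X_t=x,\ \alpha_t=i. \tag{2.1}$$
With $\mathcal R_s=\langle r(s,X_s,\alpha_s,\cdot),\pi_s\rangle+\gamma S(\pi_s)$, set
$$J^\eta(t,x,i;\pi)=\mathbb E\Big[\int_t^T\mathcal R_s\,ds+h(X_T)\Big],\qquad V^\eta=\sup_\pi J^\eta(\cdot\,;\pi).$$
The problem of interest is $\eta=0$, for which we write $J$ and $V$. Positive $\eta$ is used only in proofs.

**Assumption 2.1.**

(i) The functions $b,r,h$ are continuous, and differentiable in $x$. There is $K$ such that $|b|\le K$ and $|r(t,0,i,a)|\le K$, and such that $b_x,r_x,h_x$ are bounded by $K$ and $K$-Lipschitz in $x$.

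(ii) The matrix $\sum_{i\in\mathcal M}\sigma_i\sigma_i^\top$ is positive definite.

This assumption is in force throughout. It allows every individual regime to be degenerate. Constants $C,C_0,C_1,\dots$ depend only on $T,K,p,d,|\mathcal A|,Q$ and $(\sigma_i)$. In particular, **they do not depend on $\lambda$, $\gamma$ or $\eta$**.

**Definition 2.2.** A policy $\pi:[0,T]\times\mathbb R^d\times\mathcal M\to\mathcal P(\mathcal A)$ is *regular* if it is continuous in $(t,x)$ and uniformly Lipschitz in $x$ for the $L^1(\mathcal A)$ norm, and $|S(\pi(t,x,i))|$ grows polynomially in $x$. It is *admissible*, written $\pi\in\Pi$, if in addition its support is always $\mathcal A$.

Admissibility follows [16, Definition 2.2]. A regular policy has a bounded Lipschitz closed-loop drift and therefore defines a control. Proposition 4.1 will show that $V=\sup_{\pi\in\Pi}J(\cdot\,;\pi)$, which is the definition of the value in [16].

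For $g\in C(\mathcal A)$, define
$$\Phi(g)=\sup_{\pi\in\mathcal P(\mathcal A)}\{\langle g,\pi\rangle+\gamma S(\pi)\},\qquad D(g,\pi)=\Phi(g)-\langle g,\pi\rangle-\gamma S(\pi)\ge0 .$$
The function $\Phi$ is convex and $1$-Lipschitz for the supremum norm, and $D$ is convex in $\pi$. By [16, Lemma 2.4], the maximizer $\pi_g$ is unique. It is proportional to $e^{g/\gamma}$ for $p=1$. For $p>1$ it equals $\big(\frac{p-1}{p\gamma}(g+\psi)_+\big)^{1/(p-1)}$, where $\psi$ is a normalizing constant. We often suppress the argument $a$.

**Definition 2.3.** A *martingale solution at level $\eta$* is a pair $(\hat J,\hat q)$ of continuous functions of polynomial growth in $x$ such that $\hat J(T,\cdot)=h$, $\Phi(\hat q(t,x,i))=0$ everywhere, and
$$\hat J(s,X_s,\alpha_s)+\int_t^s\langle (r-\hat q)(u,X_u,\alpha_u),\pi_u\rangle\,du$$
is a martingale for every initial condition and every control in (2.1). When no level is mentioned, $\eta=0$.

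The equation $\Phi(\hat q)=0$ is the consistency condition of [16, Theorem 3.5] for the policy $\pi_{\hat q}$. By Itô's formula, any pair of polynomial growth that meets the optimality conditions of that theorem is a martingale solution. Definition 2.3 itself requires neither derivatives nor full support.

Let $\mathcal H(t,x,i,\xi)=\Phi(b(t,x,i)\cdot\xi+r(t,x,i))$. Wherever $V$ is differentiable in $x$, the *optimal q-function* is
$$q^*=b\cdot V_x+r-\mathcal H(\cdot\,,V_x). \tag{2.2}$$
For smooth $V$, the HJB equation shows that this is the q-function of [16]. We study the two quantities
$$\mathcal E_q=\inf_{\hat q\text{ continuous}}\ \sup|\hat q-q^*|,\qquad
\mathcal E_\pi=\sup_{R>0}\ \inf_{\pi\in\Pi}\ \sup_{t,\,|x|\le R,\,i}\big[V(t,x,i)-J(t,x,i;\pi)\big].$$
The supremum in $\mathcal E_q$ runs over the points at which (2.2) is defined.

### 2.2. Estimates for the entropy, the chain and the state

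Put $k=\max\{p,2\}$ and $c_0=p|\mathcal A|^{1-p}2^{-k-1}$. The first lemma is a standard uniform convexity estimate of Pinsker type.

**Lemma 2.4.** *For densities $\pi,\pi'$ of finite entropy,*
$$2S\big(\tfrac{\pi+\pi'}2\big)-S(\pi)-S(\pi')\ge c_0\|\pi-\pi'\|_1^k. \tag{2.3}$$
*If $\|g-g'\|_\infty\le\delta$, then*
$$\|\pi_g-\pi_{g'}\|_1\le\Big(\frac{\delta}{2c_0\gamma}\Big)^{\frac1{k-1}},\qquad
D(g,\pi_{g'})\le\Psi(\delta):=\delta\min\Big\{2,\Big(\frac{\delta}{2c_0\gamma}\Big)^{\frac1{k-1}}\Big\}. \tag{2.4}$$

*Proof.* The function $\varphi(z)=-zl_p(z)$ has the positive monotone second derivative $pz^{p-2}$. For $0<u\le z$, it follows that
$$\varphi(z+u)+\varphi(z-u)-2\varphi(z)=\int_{-u}^u(u-|s|)\varphi''(z+s)\,ds\ge\tfrac p2u^2z^{p-2}.$$
Take $z=(\pi+\pi')/2$ and $u=|\pi-\pi'|/2$, and integrate over $\{z>0\}$. If $p\ge2$, then $\int u^2z^{p-2}\ge\int u^p\ge|\mathcal A|^{1-p}(\int u)^p$. If $p\le2$, then
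$$\Big(\int u\Big)^2\le\int u^2z^{p-2}\int z^{2-p}\le|\mathcal A|^{p-1}\int u^2z^{p-2}.$$
This proves (2.3).

Since $D(g,\pi_g)=0$ and $D(g,\frac{\pi+\pi_g}2)\ge0$, inequality (2.3) gives $D(g,\pi)\ge c_0\gamma\|\pi-\pi_g\|_1^k$. Hence
$$2c_0\gamma\|\pi_g-\pi_{g'}\|_1^k\le D(g,\pi_{g'})+D(g',\pi_g)=\langle g-g',\pi_g-\pi_{g'}\rangle\le\delta\|\pi_g-\pi_{g'}\|_1,$$
which yields (2.4). ∎

**Lemma 2.5.** *Let $\tau_j=\inf\{s\ge t:\alpha_s=j\}\wedge T$.*

(i) *We have $\mathbb E(\tau_j-t)\le C/\lambda$. Every bounded progressive process $v\ge0$ satisfies*
$$\mathbb E\Big(\int_t^{\tau_j}v_s\,ds\Big)^2\le\frac C\lambda\,\mathbb E\int_t^{\tau_j}v_s^2\,ds .$$

(ii) *If $\alpha_t=j$ and $\ell_s=\int_t^s\mathbf 1_{\{\alpha_u=j\}}du$, then $\mathbb E\,\ell_s^{-1/2}\le C(s-t)^{-1/2}$.*

*Proof.* (i) Write $\tau=\tau_j$. Mean hitting times under $\lambda Q$ are at most $C/\lambda$, so $\mathbb E[\tau-u\mid\mathcal F_u]\le C/\lambda$ on $\{u<\tau\}$. With $w_s=\int_t^sv_u\,du$,
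$$\mathbb E\int_t^\tau w_s^2\,ds=\mathbb E\int_t^\tau2v_uw_u(\tau-u)\,du\le\frac C\lambda\mathbb Ew_\tau^2 .$$
Now apply the Cauchy–Schwarz inequality to $\mathbb Ew_\tau^2=2\mathbb E\int_t^\tau v_sw_s\,ds$.

(ii) While accumulating $u$ units of time in $j$, the chain makes on average $\lambda|q_{jj}|u$ excursions, each of mean length at most $C/\lambda$. The total time needed therefore has mean at most $Cu$. Markov's inequality gives $\mathbb P(\ell_s<u)\le Cu/(s-t)$, and so
$$\mathbb E\sqrt{(s-t)/\ell_s}\le\int_0^\infty\min\{1,Cz^{-2}\}\,dz=2\sqrt C .$$
This proves (ii). ∎

The next lemma is a version of the three-trajectory comparison used in semiconcavity theory [3].

**Lemma 2.6.** *Let $X^\pm$ solve (2.1) from $x\pm y$ under controls $\pi^\pm$. Let $X^0$ solve it from $x$ under $\pi^0=(\pi^++\pi^-)/2$. For a stopping time $\tau\in[t,T]$, put*
$$Y=\tfrac12(X^+-X^-),\qquad v_s=\|\pi_s^+-\pi_s^-\|_1,\qquad w=\int_t^\tau v_s\,ds .$$
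*Let $r^\bullet_s=\langle r(s,X^\bullet_s,\alpha_s),\pi^\bullet_s\rangle$ for $\bullet\in\{+,-,0\}$. Then*
$$|Y_\tau-y|\le C\big((\tau-t)|y|+w\big),$$
$$|X^+_\tau+X^-_\tau-2X^0_\tau|+\int_t^\tau|r^+_s+r^-_s-2r^0_s|\,ds\le C(|y|^2+w^2).$$
*Moreover, $V^\eta$ is $C_0$-Lipschitz in $x$, the function $V^\eta+C_0|x|^2/2$ is convex in $x$, and $|V^\eta-V|\le C\eta$.*

*Proof.* The noise cancels from $Y$ and from $Z=X^++X^--2X^0$. Since $|\dot Y|\le K|Y|+Kv$, we have $\sup_{[t,\tau]}|Y|\le C(|y|+w)$, and the first estimate follows.

For $\varphi\in\{b,r\}$, write $\varphi^\bullet=\varphi(s,X_s^\bullet,\alpha_s)$. Then
$$\langle\varphi^+,\pi^+\rangle+\langle\varphi^-,\pi^-\rangle-2\langle\varphi^0,\pi^0\rangle
=\langle\varphi^++\varphi^--2\varphi^0,\pi^0\rangle+\tfrac12\langle\varphi^+-\varphi^-,\pi^+-\pi^-\rangle .$$
The right side is bounded in norm by $K(|Y|^2+|Z|+|Y|v)$. Gronwall's inequality gives the second estimate.

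Taking $\pi^+=\pi^-$ and $\tau=T$ shows that, for a fixed control, $J^\eta$ is $C_0$-Lipschitz in $x$ and its second differences are at least $-C_0|y|^2$. Gronwall's inequality also gives $|J^\eta-J|\le C\eta$. The remaining assertions follow by taking suprema. ∎

### 2.3. Verification and the perturbed HJB equation

Let $\phi_\rho$ be a smooth probability density supported in the ball of radius $\rho\in(0,1]$. Given a martingale solution, define
$$\pi^{[\rho]}(t,x,i)=(1-\rho)\int\pi_{\hat q(t,x',i)}\,\phi_\rho(x-x')\,dx'+\frac{\rho}{|\mathcal A|}. \tag{2.5}$$
The uniform density is $\pi_g$ for $g=0$. Convexity of $D$ and (2.4) therefore give, for every $g\in C(\mathcal A)$,
$$D\big(g,\pi^{[\rho]}(t,x,i)\big)\le\sup_{|x'-x|\le\rho}\Psi\big(\|g-\hat q(t,x',i)\|_\infty\big)+2\rho\|g\|_\infty. \tag{2.6}$$

**Lemma 2.7.** *There is at most one martingale solution at level $\eta$. If it exists, then $\hat J=V^\eta$, and for every control and every stopping time $\tau\in[t,T]$,*
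$$V^\eta(t,x,i)=\mathbb E\Big[\int_t^\tau\mathcal R_s\,ds+V^\eta(\tau,X_\tau,\alpha_\tau)\Big]+\mathbb E\int_t^\tau D\big(\hat q(s,X_s,\alpha_s),\pi_s\big)\,ds. \tag{2.7}$$
*Furthermore, $\pi^{[\rho]}\in\Pi$, and $J^\eta(\cdot\,;\pi^{[\rho]})\to V^\eta$ uniformly on bounded sets as $\rho\to0$.*

*Proof.* Because $\Phi(\hat q)=0$, optional stopping gives (2.7) with $\hat J$ in place of $V^\eta$. In particular $\hat J\ge V^\eta$.

By (2.6), the function $D(\hat q,\pi^{[\rho]})$ tends to zero locally uniformly and has a polynomial bound independent of $\rho$. This also bounds $\gamma S(\pi^{[\rho]})=-D(\hat q,\pi^{[\rho]})-\langle\hat q,\pi^{[\rho]}\rangle$. The other conditions of admissibility follow from (2.4) and (2.5).

The drift is bounded, so all moments of $\sup_s|X_s-x|$ are bounded uniformly over controls. Taking $\tau=T$ gives $J^\eta(\cdot\,;\pi^{[\rho]})\to\hat J$ uniformly on bounded sets. Hence $\hat J=V^\eta$.

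If $\hat q'$ belongs to a second solution, then $\mathbb E\int_t^s\langle\hat q-\hat q',\pi\rangle\,du=0$ for every constant bounded density $\pi$. Dividing by $s-t$ and letting $s\downarrow t$ gives $\hat q=\hat q'$. ∎

Define
$$G_{t,s}=\int_t^s\sigma_{\alpha_u}dW_u+\eta(B_s-B_t),\qquad P_{t,s}f(x,i)=\mathbb E[f(x+G_{t,s},\alpha_s)\mid\alpha_t=i].$$

**Lemma 2.8.** *Let $\eta>0$. The gradient $V^\eta_x$ exists, is Lipschitz in $x$ and is $\frac12$-Hölder in $t$, with constants that may depend on $\eta$ and $\lambda$. With $f^\eta=\mathcal H(\cdot\,,V_x^\eta)$,*
$$V^\eta(t)=P_{t,T}h+\int_t^TP_{t,s}f^\eta(s)\,ds. \tag{2.8}$$
*Suppose that $dX_s=\mu_sds+\sigma_{\alpha_s}dW_s+\eta\,dB_s$, where $\mu$ is bounded and progressive, and $X_t$ is $\mathcal F_t$-measurable and square integrable. Then*
$$V^\eta(s,X_s,\alpha_s)-\int_t^s(\mu_u\cdot V^\eta_x-f^\eta)(u,X_u,\alpha_u)\,du \tag{2.9}$$
*is a martingale. In particular, $V^\eta$ and $q^\eta=b\cdot V^\eta_x+r-f^\eta$ form a martingale solution at level $\eta$.*

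*Proof.* The Hamiltonian satisfies
$$|\mathcal H(t,x,i,\xi)-\mathcal H(t,x',i,\xi')|\le K(1+|\xi|)|x-x'|+K|\xi-\xi'|. \tag{2.10}$$
Differentiating the Gaussian density of $\eta(B_s-B_t)$ gives
$$\|\nabla P_{t,s}f\|_\infty\le\frac{C\|f\|_\infty}{\eta\sqrt{s-t}},\qquad \operatorname{Lip}(\nabla P_{t,s}f)\le\frac{C\operatorname{Lip}f}{\eta\sqrt{s-t}} .$$
We also have $\|\nabla P_{t,s}f\|_\infty\le\operatorname{Lip}f$.

Consider the continuous vector fields $\xi(t,x,i)$ that satisfy
$$\|\xi(t)\|_\infty+\operatorname{Lip}\xi(t)\le(2K+1)e^{\theta(T-t)}.$$
They form a complete metric space for the norm $\sup_te^{-\theta(T-t)}\|\xi(t)\|_\infty$. Let $U[\xi]$ be the right side of (2.8) with $f^\eta$ replaced by $\mathcal H(\cdot\,,\xi)$. Since $\int_0^T(1+u^{-1/2})e^{-\theta u}du\to0$ as $\theta\to\infty$, the estimates above make $\xi\mapsto\nabla U[\xi]$ a contraction of this space into itself for large $\theta$.

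The fixed point gives a solution $U$ of (2.8), with source $f=\mathcal H(\cdot\,,U_x)$ and a bounded Lipschitz gradient. Hölder continuity of $U_x$ in time follows by differentiating $U(t)=P_{t,t'}U(t')+\int_t^{t'}P_{t,s}f(s)\,ds$ in $x$.

The spatial mollification $U^\rho=U*\phi_\rho$ is of class $C^{1,2}$ and satisfies
$$U^\rho_t+\tfrac12\operatorname{tr}\big((\sigma_i\sigma_i^\top+\eta^2I)U^\rho_{xx}\big)+\lambda\sum_jq_{ij}U^\rho(t,x,j)+f*\phi_\rho=0 .$$
Apply Itô's formula and let $\rho\to0$. The functions $U^\rho$, $U_x^\rho$ and $f*\phi_\rho$ converge uniformly, so (2.9) holds for $U$. Thus $(U,\,b\cdot U_x+r-f)$ is a martingale solution at level $\eta$, and Lemma 2.7 gives $U=V^\eta$. ∎

## 3. The q-function and Its Martingale Characterization under Fast Switching

With the constant $\Lambda$ supplied by the next proposition, define
$$\varepsilon=\begin{cases}
\lambda^{-1}\min\{1,(\lambda\gamma)^{-1/(p-2)}\},&p>2,\\[2pt]
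\lambda^{-1}\,\mathbf 1_{\{\lambda\gamma<\Lambda\}},&1\le p\le2 .
\end{cases} \tag{3.1}$$

**Proposition 3.1.** *There are constants $\Lambda$ and $C$, independent of $\lambda$, $\gamma$ and $\eta\in(0,1]$, such that for all $t,x,x',i$,*
$$|V_x^\eta(t,x,i)-V_x^\eta(t,x',i)|\le C(|x-x'|+\varepsilon). \tag{3.2}$$

*Proof.* Let $\Delta_yF(x)=F(x+y)+F(x-y)-2F(x)$, and put
$$N(t,i,y)=\sup_x\Delta_yV^\eta(t,x,i)+C_0|y|^2 .$$
By Lemma 2.6, $N$ is nonnegative and convex in $y$. For parameters $\theta\ge1$ and $\zeta>0$ to be chosen, set
$$M(t_0)=\sup_{t_0\le t\le T,\ i,\ y}\frac{e^{-\theta(T-t)}N(t,i,y)}{|y|^2+\zeta^2}.$$
By Lemma 2.8, this function is finite and continuous in $t_0$. Also $M(T)\le K+C_0$.

Fix $t_0$, write $M=M(t_0)$ and $m(t)=Me^{\theta(T-t)}$, and let $t\ge t_0$. Until $\theta$ is chosen, constants are also independent of $\theta$, $\zeta$ and $t_0$.

*Step 1: oscillation of the gradient.* Let $F=V^\eta(t,\cdot,i)+C_0|\cdot|^2/2$ and $E(y)=F(x+y)-F(x)-\nabla F(x)\cdot y$. The function $E$ is convex, and
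$$0\le E(y)\le E(y)+E(-y)\le m(t)(|y|^2+\zeta^2).$$
For a unit vector $\nu$ and $\varrho=|y|+\zeta$, convexity gives $\varrho\,\nabla E(y)\cdot\nu\le E(y+\varrho\nu)\le5m(t)\varrho^2$. Therefore
$$|V_x^\eta(t,x+y,i)-V_x^\eta(t,x,i)|\le C_0|y|+5m(t)(|y|+\zeta). \tag{3.3}$$

*Step 2: smoothing in the directions of one regime.* Suppose that $y$ lies in the range of $\sigma_j$, and write $y=\sigma_ju$ with $|u|\le C|y|$. By (2.10) and (3.3), the function $\varphi_s=f^\eta(s,\cdot+y,\cdot)-f^\eta(s,\cdot,\cdot)$ satisfies
$$\|\varphi_s\|_\infty\le C|y|+Cm(s)(|y|+\zeta).$$
Moreover, $\Delta_yf^\eta(s,x,\cdot)=\varphi_s(x,\cdot)-\varphi_s(x-y,\cdot)$.

Start the chain at $j$ and condition on its path. Then $G_{t,s}$ is the sum of $\sigma_jG'$, where $G'\sim\mathcal N(0,\ell_sI)$, and an independent vector. Translating the density of $G'$ by $u$ changes it by at most $|u|\ell_s^{-1/2}$ in $L^1$. Lemma 2.5(ii) therefore yields
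$$|\Delta_yP_{t,s}f^\eta(s)(x,j)|\le C|y|(s-t)^{-1/2}\|\varphi_s\|_\infty .$$
Insert this in (2.8) and use $\int_t^T(s-t)^{-1/2}m(s)\,ds\le2\theta^{-1/2}m(t)$. We obtain
$$N(t,j,y)\le C|y|^2+C\theta^{-1/2}m(t)(|y|^2+\zeta^2). \tag{3.4}$$
At $t=T$, this bound holds in every regime.

*Step 3: transfer to the other regimes.* Keep $y$ in the range of $\sigma_j$, start from any regime $i$, and let $\tau=\tau_j$. Choose controls $\pi^\pm$ that are $\delta$-optimal from $x\pm y$, and use the notation of Lemma 2.6.

The last term of (2.7) is at most $\delta$ for $\pi^\pm$, and it is nonnegative for $\pi^0$. Combining the three identities with (2.3) and Lemma 2.6 gives
$$\Delta_yV^\eta(t,x,i)\le2\delta+\mathbb E\Big[N(\tau,\alpha_\tau,Y_\tau)+C(|y|^2+w^2)-c_0\gamma\int_t^\tau v_s^k\,ds\Big]. \tag{3.5}$$
By convexity of $N$,
$$N(\tau,\alpha_\tau,Y_\tau)\le\tfrac12N(\tau,\alpha_\tau,2y)+\tfrac12N\big(\tau,\alpha_\tau,2(Y_\tau-y)\big).$$
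Either $\alpha_\tau=j$ or $\tau=T$, so (3.4) applies to the first term. For the second term, use Lemma 2.6 and $m(\tau)(\tau-t)^2\le\theta^{-2}m(t)$. It is at most
$$m(\tau)\big(2|Y_\tau-y|^2+\tfrac12\zeta^2\big)\le m(t)\big(C\theta^{-2}|y|^2+Cw^2+\tfrac12\zeta^2\big).$$
By Lemma 2.5(i), all the terms involving $w$ or $v$ together have expectation at most
$$\Theta(M):=\frac{C_1}\lambda\max_{0\le v\le2}\Big\{\frac{C_1(1+Me^{\theta T})}{\lambda}v^2-c_0\gamma v^k\Big\}.$$
Let $\delta\to0$ in (3.5) and take the supremum over $x$. This gives
$$N(t,i,y)\le C|y|^2+m(t)\big[C\theta^{-1/2}(|y|^2+\zeta^2)+\tfrac12\zeta^2\big]+\Theta(M). \tag{3.6}$$

*Step 4: all directions.* By Assumption 2.1(ii), $\mathbb R^d$ has a basis each of whose vectors lies in the range of some $\sigma_j$. Decompose $y=\sum_{l=1}^dy_l$ along this basis, so that $|y_l|\le C|y|$. Convexity gives $N(t,i,y)\le d^{-1}\sum_lN(t,i,d\,y_l)$.

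Hence (3.6) holds for all $y$, with $C$ replaced by some $C_2\ge1+K+C_0$. The coefficient $\frac12$ and the term $\Theta(M)$ are unchanged. Choosing $\theta=(4C_2)^2$, we find
$$M\le C_2+\tfrac34M+\Theta(M)/\zeta^2 .$$
Put $M_*=4C_2+5$, and take any $\zeta$ with $\zeta^2>\Theta(M_*)$. Since $\Theta$ is nondecreasing, $M(t_0)\le M_*$ implies $M(t_0)\le M_*-1$. By continuity and $M(T)<M_*$, we conclude that $M(0)\le M_*$.

*Step 5: the size of $\zeta$.* We now have
$$\Theta(M_*)=\frac{C_1}\lambda\max_{0\le v\le2}\Big\{\frac{C_3}\lambda v^2-c_0\gamma v^k\Big\}\le\frac C{\lambda^2}.$$
If $p\le2$, the maximum is zero when $\lambda\gamma\ge\Lambda:=C_3/c_0$. If $p>2$, the expression in braces is positive only for $v^{p-2}<C_3/(c_0\lambda\gamma)$. In every case $\Theta(M_*)\le C\varepsilon^2$. Letting $\zeta^2\downarrow\Theta(M_*)$ in (3.3) proves (3.2). ∎

**Theorem 3.2.** *Under Assumption 2.1, the following hold.*

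(i) *For all $p\ge1$, $\gamma>0$ and $\lambda\ge1$, we have $\mathcal E_q\le C\varepsilon$.*

(ii) *Let $1\le p\le2$ and $\lambda\gamma\ge\Lambda$. Then $V_x$ and $q^*$ exist everywhere, are continuous, and are $C$-Lipschitz in $x$. The pair $(V,q^*)$ is the unique martingale solution. The policy $\pi_{q^*}$ is regular and optimal from every initial condition, and $\mathcal E_\pi=0$.*

*Proof.* We begin with (ii), where $\varepsilon=0$. The gradients $V_x^\eta$ are equi-Lipschitz, and $V^\eta\to V$ uniformly. Apply the interpolation inequality $\|\nabla F\|_\infty^2\le C\|F\|_\infty\operatorname{Lip}(\nabla F)$ to $F=V^\eta-V^{\eta'}$. It shows that $V^\eta_x\to V_x$ and $q^\eta\to q^*$ uniformly, which gives the stated regularity.

Given a control with unperturbed state $X$, apply (2.9) to $X_s+\eta(B_s-B_t)$ and let $\eta\to0$. It follows that $(V,q^*)$ is a martingale solution. Lemma 2.7 gives uniqueness and $\mathcal E_\pi=0$.

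The policy $\pi_{q^*}$ is regular by (2.4) with $k=2$ and the identity $\gamma S(\pi_{q^*})=-\langle q^*,\pi_{q^*}\rangle$. It is optimal by (2.7).

For (i), we may now assume $\varepsilon>0$. When differentiable convex functions converge pointwise to a finite function, their gradients converge at every point where the limit is differentiable [12, Theorem 24.5]. By Lemma 2.6, estimate (3.2) therefore holds for $V_x$ at its points of existence. At these points $|V_x-\nabla(V*\phi_\varepsilon)|\le C\varepsilon$. Replacing $V_x$ by $\nabla(V*\phi_\varepsilon)$ in (2.2) gives a continuous function within $C\varepsilon$ of $q^*$. ∎

**Remark 3.3.** For $p=1$, the optimal policy in (ii) is admissible. For $1<p\le2$, it meets every condition of admissibility except possibly full support.

## 4. Admissible Policies with Uniformly Small Loss

When $\varepsilon>0$, the policy $\pi_{q^*}$ may be discontinuous. We instead take a nearly optimal policy of the perturbed problem and translate it along one frozen path of $B$. In this section $\lambda$ and $\gamma$ are fixed. A constant $C'$ may depend on them, but not on $\eta$.

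Let $X$ be the unperturbed state under any control, and apply (2.9) to $X+\eta B$. Replacing $X+\eta B$ by $X$ in $b$, $r$ and $V^\eta$ costs at most $C\eta$ in expectation. So does replacing $V^\eta$ by $V$. Hence, for every stopping time $\tau\in[t,T]$,
$$\Big|V(t,x,i)-\mathbb E\Big[\int_t^\tau\mathcal R_s\,ds+V(\tau,X_\tau,\alpha_\tau)\Big]-\mathbb E\int_t^\tau D\big(q^\eta(s,X_s+\eta B_s,\alpha_s),\pi_s\big)ds\Big|\le C\eta. \tag{4.1}$$

Choose $\rho\le\eta$ so small that $q^\eta$ varies by at most $\eta$ over spatial distances $\rho$. Let $\pi^\eta$ be the policy (2.5) built from $q^\eta$. By (2.6),
$$D\big(q^\eta(t,x,i),\pi^\eta(t,x,i)\big)\le C'\eta(1+|x|). \tag{4.2}$$
For each path $\omega\in C([0,T];\mathbb R^d)$, the policy
$$\pi^{\eta,\omega}(t,x,i)=\pi^\eta(t,x+\eta\omega_t,i)$$
is admissible. Denote its loss by $\Gamma_{\eta,\omega}=V-J(\cdot\,;\pi^{\eta,\omega})\ge0$.

**Proposition 4.1.** *Let $\mathbb W$ be the law of $B$. Then*
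$$\int\Gamma_{\eta,\omega}(t,x,i)\,\mathbb W(d\omega)\le C'\eta(1+|x|).$$
*In particular, $V=\sup_{\pi\in\Pi}J(\cdot\,;\pi)$ pointwise.*

*Proof.* Use the control $\pi_s=\pi^\eta(s,X_s+\eta B_s,\alpha_s)$. By (4.1) with $\tau=T$ and (4.2), its loss is at most $C'\eta(1+|x|)$. Since $B$ is independent of $(W,\alpha)$, conditioning on $B=\omega$ turns this control into the policy $\pi^{\eta,\omega}$. ∎

**Theorem 4.2.** *In addition to Assumption 2.1, suppose that $\sigma_j\sigma_j^\top$ is positive definite for some regime $j$. Then $\mathcal E_\pi\le C\varepsilon^2$ for all $p\ge1$, $\gamma>0$ and $\lambda\ge1$.*

*Proof.* By Proposition 4.1 and Markov's inequality, for each $\eta$ we can choose a path $\omega$ with
$$\|\omega\|_\infty\le C',\qquad\int_0^T\!\!\int\Gamma_{\eta,\omega}(t,x,j)e^{-|x|}\,dx\,dt\le C'\eta. \tag{4.3}$$
Write $\Gamma_\eta$ for the corresponding loss.

*Step 1: the loss per unit time.* For any constant $C_4$ we have $\Psi(C_4\varepsilon)\le C\lambda\varepsilon^2$. If $\varepsilon\in\{0,1/\lambda\}$, this follows from $\Psi(\delta)\le2\delta$. Otherwise it follows from $(\varepsilon/\gamma)^{1/(p-1)}=\lambda\varepsilon$.

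The function $\Psi$ is $4$-Lipschitz. Thus (2.6) and Proposition 3.1 give
$$D\big(q^\eta(t,x,i),\pi^\eta(t,x',i)\big)\le C\lambda\varepsilon^2+C'\big(|x-x'|+\eta(1+|x|)\big).$$
Apply this in (4.1) at the points $X_s+\eta B_s$ and $X_s+\eta\omega_s$. Together with the strong Markov property, it yields
$$\Gamma_\eta(t,x,i)\le C\lambda\varepsilon^2\,\mathbb E(\tau-t)+C'\eta(1+|x|)+\mathbb E\,\Gamma_\eta(\tau,X_\tau,\alpha_\tau). \tag{4.4}$$
Taking $\tau=T$ shows that $\Gamma_\eta\le C'(1+|x|)$.

*Step 2: the nondegenerate regime.* We claim that $\Gamma_\eta(\cdot,\cdot,j)\to0$ uniformly on bounded sets. Let $|x|\le R$ and $\delta>0$. If $t>T-2\delta$, then (4.4) with $\tau=T$ bounds the loss by $C'\delta+C'\eta(1+R)$.

Otherwise, take a deterministic $\tau=s\in[t+\delta,t+2\delta]$. The event that the chain jumps before $s$ contributes at most $C'(1+R)\delta$ to the last term of (4.4). On its complement, $X$ has a bounded drift and the nondegenerate diffusion matrix $\sigma_j$. By Girsanov's theorem and the Cauchy–Schwarz inequality, the complement contributes at most
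$$C\big(\mathbb E\,\Gamma_\eta(s,x+\sigma_j(W_s-W_t),j)^2\big)^{1/2}.$$
We have $\Gamma_\eta(s,x',j)^2\le C'(1+|x'|)\Gamma_\eta(s,x',j)$. For fixed $\delta$ and $R$, the Gaussian density at $x'$ multiplied by $1+|x'|$ is bounded by a multiple of $e^{-|x'|}$. By (4.3), the average over $s$ of the displayed quantity tends to zero, uniformly in $t$ and $x$. Consequently
$$\limsup_{\eta\to0}\ \sup_{t,\,|x|\le R}\Gamma_\eta(t,x,j)\le C'(1+R)\delta .$$
Letting $\delta\to0$ proves the claim.

*Step 3: an arbitrary regime.* Take $\tau=\tau_j$ in (4.4). By Lemma 2.5, the first term is at most $C\varepsilon^2$. In the last term, either $\alpha_\tau=j$, or $\tau=T$ and the loss vanishes. Step 2, the linear growth of $\Gamma_\eta$ and the moment bounds on $X$ show that this term tends to zero uniformly for $|x|\le R$. Hence
$$\limsup_{\eta\to0}\ \sup_{t,\,|x|\le R,\,i}\Gamma_\eta(t,x,i)\le C\varepsilon^2$$
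for every $R$. ∎

## 5. An Example Attaining the Bounds

Consider a saturating actuator whose unit cost fluctuates in one regime and is frozen in the other. Let $T=2$, $\mathcal A=[-1,1]$, $\mathcal M=\{1,2\}$ and $q_{12}=q_{21}=1$. Fix a smooth, odd, nondecreasing function $b_0$ that equals $1$ on $[\frac12,1]$. For $x=(x_1,x_2)\in\mathbb R^2$, set
$$b=(b_0(a),0),\qquad\sigma_1=0,\qquad\sigma_2=I,\qquad r=-x_2\,b_0(a)^2,\qquad h=\sqrt{1+x_1^2}. \tag{5.1}$$
These coefficients do not depend on $p$, $\gamma$ or $\lambda$. They satisfy Assumption 2.1, the hypothesis of Theorem 4.2, and the standing assumption of [16]. Put $\kappa=1/200$.

**Lemma 5.1.** *The value $V$ is even and convex in $x_1$. For $0\le x_1\le x_1'$,*
$$V(t,x_1',x_2,i)-V(t,x_1,x_2,i)\ge\kappa\int_{x_1}^{x_1'}\min\{u,1\}\,du. \tag{5.2}$$

*Proof.* It suffices to treat $V^\eta$ with $\eta>0$. The payoff of each control is convex in $x_1$, so $V^\eta$ is convex in $x_1$. Reflecting the action and the first components of $W$ and $B$ shows that it is even.

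The function $\xi\mapsto\Phi(b_0\xi-x_2b_0^2)$ is also even and convex. Therefore $f^\eta$ is even in $x_1$ and nondecreasing in $|x_1|$. Given $\alpha$, the two components of $G_{t,s}$ are independent centered Gaussians. Convolution with a centered Gaussian preserves both properties. By (2.8), $V^\eta(t)-P_{t,T}h$ is nondecreasing in $|x_1|$.

The first component of $G_{t,T}$ has variance at most $4$, so it lies in $[-4,4]$ with probability at least $3/4$. For $|x_1|\le1$, this gives
$$\partial_{x_1}^2P_{t,T}h\ge\tfrac34\,26^{-3/2}>\kappa .$$
Since $P_{t,T}h$ is even and convex in $x_1$, (5.2) follows. ∎

The next lemma produces a mean velocity $z$ at a cost of order $\gamma z^p$. It moves mass between the two saturated parts of the action space. Let $k_p=(2^{p-1}-1)/(p-1)$ for $p>1$, and $k_1=\log2$.

**Lemma 5.2.** *For every $z\in(0,\frac12]$ there are $x_2\ge0$ and a density $\pi^\sharp$ such that, with $g=-x_2b_0^2$,*
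$$\langle b_0,\pi^\sharp\rangle=z,\qquad D(g,\pi^\sharp)=k_p\gamma z^p .$$

*Proof.* The density $\pi_g$ is even. It takes a constant value $z(x_2)$ on the set $\{|a|\ge\frac12\}$, which has length one. By (2.4), $z(x_2)$ is continuous, and $z(0)=\frac12$.

For any bounded density $\pi'$ and $x_2>0$, optimality of $\pi_g$ gives
$$z(x_2)\le\langle b_0^2,\pi_g\rangle\le\langle b_0^2,\pi'\rangle+\frac{\gamma}{x_2}\big(\sup S-S(\pi')\big).$$
Taking $\pi'$ concentrated near $0$ shows that $z(x_2)\to0$ as $x_2\to\infty$. We may therefore choose $x_2$ with $z(x_2)=z$.

Let $\pi^\sharp$ equal $0$ on $[-1,-\frac12]$, $2z$ on $[\frac12,1]$, and $\pi_g$ elsewhere. Then $\langle b_0,\pi^\sharp\rangle=z$ and $\langle g,\pi^\sharp\rangle=\langle g,\pi_g\rangle$. Finally,
$$S(\pi_g)-S(\pi^\sharp)=z\,l_p(z)-z\,l_p(2z)=k_pz^p .$$
This gives the stated value of $D(g,\pi^\sharp)$. ∎

For the rest of the construction, fix $z\in(0,\frac12]$ with
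$$k_p\gamma z^{p-2}\le\frac{\kappa}{180\lambda}, \tag{5.3}$$
and take $x_2$, $g$ and $\pi^\sharp$ from Lemma 5.2. Put
$$\delta_*=\frac{\kappa z^2}{180\lambda^2}.$$

Start in regime $1$ at a time $t\in[0,1]$. Let $\tau=\tau_2$ and $t_1=t+1/\lambda\le T$. Until time $\tau$ there is no noise, and $x_2$ is frozen.

A *plan* consists of a starting point $x_1$ and a deterministic control $(\pi_s)_{t\le s\le T}$. Its path is $\chi(s)=x_1+\int_t^s\langle b_0,\pi_u\rangle\,du$, and its payoff is
$$F=\mathbb E\Big[\int_t^\tau\big(\Phi(g)-D(g,\pi_s)\big)ds+V(\tau,\chi(\tau),x_2,2)\Big].$$
Write $U(x_1)=V(t,x_1,x_2,1)$. Letting $\eta\to0$ in (4.1) shows that $F\le U(x_1)$ for every plan. A regular policy generates a plan through its closed-loop equation in regime $1$. By the strong Markov property, the value of the policy is at most the payoff of that plan.

To *rectify* a plan, start from $|x_1|$ and reflect the density whenever $\dot\chi<0$. The new path is
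$$\hat\chi(s)=|x_1|+\int_t^s|\dot\chi(u)|\,du\ge|\chi(s)|.$$
The running reward is unchanged, so the new payoff $\hat F$ is at least $F$ by Lemma 5.1.

**Lemma 5.3.** *A plan satisfies $F\le U(x_1)-\delta_*$ in each of the following cases:*

(i) $\hat\chi(t_1)<z/(4\lambda)$;

(ii) $\hat\chi(t_1)\ge z/(4\lambda)$ *and* $\chi(t_1)=0$.

*Proof.* (i) In the rectified plan, use $\pi^\sharp$ at those times $s$ for which $\hat\chi(s)\le z(s-t)$. The resulting path is $\max\{\hat\chi(s),z(s-t)\}$, because the two functions have the same initial value and the same derivative almost everywhere. Since $D\ge0$, the expected running reward decreases by at most $k_p\gamma z^p/\lambda\le\delta_*$.

The terminal term of the payoff never decreases. Consider the event $\frac1{2\lambda}\le\tau-t\le\frac1\lambda$, which has probability at least $e^{-1/2}-e^{-1}$. On this event the endpoint moves from below $z/(4\lambda)$ to at least $z/(2\lambda)$. By (5.2), the expected gain is at least
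$$(e^{-1/2}-e^{-1})\frac{3\kappa z^2}{32\lambda^2}\ge2\delta_* .$$
Thus $U(x_1)=U(|x_1|)\ge\hat F+\delta_*\ge F+\delta_*$.

(ii) For $s\ge t_1$ we have $\hat\chi(s)\ge|\chi(s)|+z/(4\lambda)$. Also $\mathbb P(\tau\ge t_1)=e^{-1}$. The integrand in (5.2) is nondecreasing, so
$$U(x_1)-F\ge\hat F-F\ge e^{-1}\frac{\kappa z^2}{32\lambda^2}\ge\delta_* .$$
This proves (ii). ∎

Part (ii) of the next theorem uses an intermediate value argument. It is a quantitative form of the familiar topological obstructions to continuous feedback; see [13].

**Theorem 5.4.** *In the model (5.1), let $z\in(0,\frac12]$ satisfy (5.3). There is $x_2\ge0$ such that the following hold for every $t\in[0,1]$.*

(i) *For all $x_1\in\mathbb R$,*
$$V(t,x_1,x_2,1)\ge V(t,0,x_2,1)+\frac{\kappa z}{11\lambda}|x_1| .$$

(ii) *For every regular policy $\pi$, there is $x_1\in[-1,1]$ with*
$$J(t,x_1,x_2,1;\pi)\le V(t,x_1,x_2,1)-\frac{\kappa z^2}{180\lambda^2}.$$

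*Consequently, $\mathcal E_q\ge\kappa z/(11\lambda)$ and $\mathcal E_\pi\ge\kappa z^2/(180\lambda^2)$.*

*Proof.* (i) By Proposition 4.1, there are plans starting from $0$ whose payoffs approach $U(0)$. By Lemma 5.3(i), they eventually satisfy $\hat\chi(t_1)\ge z/(4\lambda)$. Rectify such a plan and shift its starting point to $x_1>0$. By (5.2), its payoff increases by at least
$$\mathbb P(\tau\ge t_1)\,\frac{\kappa z}{4\lambda}\,x_1\ge\frac{\kappa z}{11\lambda}\,x_1 .$$
Passing to the limit and using evenness proves (i).

(ii) The closed-loop equation in regime $1$ has a continuous flow and speed at most one. Hence $\chi(t_1)$ depends continuously on $x_1$. It is nonpositive for $x_1=-1$ and nonnegative for $x_1=1$. Some starting point therefore has $\chi(t_1)=0$, and one of the two cases of Lemma 5.3 applies to it. This proves (ii) and the bound on $\mathcal E_\pi$.

It remains to bound $\mathcal E_q$. Put $s_*=\kappa z/(11\lambda)$. The points at which $V(t,\cdot,1)$ is differentiable are dense in $\mathbb R^2$. At such a point $x'$ with $x_1'>0$, convexity gives
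$$\partial_{x_1}V(t,x',1)\ge\frac{V(t,x_1',x_2',1)-V(t,0,x_2',1)}{x_1'} .$$
By (i) and the continuity of $V$, there is a sequence of such points tending to $(0,x_2)$ along which $\liminf\partial_{x_1}V\ge s_*$. Along the reflected sequence, $\limsup\partial_{x_1}V\le-s_*$.

By (2.2), $q^*|_{a=1}-q^*|_{a=-1}=2\partial_{x_1}V$. Suppose that a continuous $\hat q$ is within $\delta$ of $q^*$. At $(t,0,x_2,1)$, the difference $\hat q|_{a=1}-\hat q|_{a=-1}$ is then at least $2s_*-2\delta$ and at most $-2s_*+2\delta$. Hence $\delta\ge s_*$. ∎

**The case of $p>2$.** Condition (5.3) can always be met. Take
$$z=\min\Big\{\frac12,\Big(\frac{\kappa}{180k_p\lambda\gamma}\Big)^{1/(p-2)}\Big\}.$$
Then $z/\lambda\ge c\varepsilon$, where $c>0$ depends only on $p$.

**The case of $1\le p\le2$.** The choice $z=\frac12$ satisfies (5.3) whenever
$$\lambda\gamma\le\Lambda_0:=\frac{2^{p-2}\kappa}{180k_p}.$$
In this range $\mathcal E_q>0$. Theorem 3.2 then forces $\lambda\gamma<\Lambda$, so that $\varepsilon=1/\lambda$.

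**Corollary 5.5.** *Consider the model (5.1) with $\lambda\ge1$ and $\gamma>0$. Suppose that $p>2$, or that $1\le p\le2$ and $\lambda\gamma\le\Lambda_0$.*

(i) *There are $c,C>0$, depending only on $p$, such that*
$$c\varepsilon\le\mathcal E_q\le C\varepsilon,\qquad c\varepsilon^2\le\mathcal E_\pi\le C\varepsilon^2 .$$

(ii) *There is no martingale solution, and no regular policy is optimal from every initial condition.*

(iii) *Let $(\pi_n)$ be regular policies whose values are continuous in $x$ and nondecreasing in $n$. There is one initial condition from which every $\pi_n$ loses at least $c\varepsilon^2$.*

*Proof.* Part (i) combines Theorems 3.2, 4.2 and 5.4. A martingale solution would give $\mathcal E_\pi=0$ by Lemma 2.7, so (ii) follows from Theorem 5.4.

For (iii), consider the sets
$$\{x_1\in[-1,1]:V(0,x_1,x_2,1)-J(0,x_1,x_2,1;\pi_n)\ge\delta_*\}.$$
They are compact and decreasing in $n$, and they are nonempty by Theorem 5.4(ii). Hence they have a common point. ∎

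**Remark 5.6.** Part (iii) shows that the policy improvement result [16, Theorem 2.5] cannot be strengthened to a general convergence theorem under the standing assumption of that paper. In the range of Corollary 5.5, start the iteration from any admissible policy. Either it eventually leaves the hypotheses of that theorem, or its values stay at least $c\varepsilon^2$ below $V$ at some point.

**Remark 5.7.** Assumption 2.1(ii) cannot be dropped from Theorem 3.2. The proof of Theorem 5.4 does not use it, and remains valid if $\sigma_2=0$ in (5.1). The problem is then deterministic, and $V$ does not depend on $\lambda$. Whenever (5.3) holds with $\lambda=1$, it follows that $\mathcal E_q\ge\kappa z/11$ at every switching speed.

## 6. Conclusion

For drift control under Assumption 2.1, sufficiently fast switching guarantees a continuous solution of the martingale conditions exactly when the Tsallis order is at most two. In that range, the speed required in the worst case is of order $1/\gamma$ as $\gamma\to0$. Above order two, the worst uniform error of the best continuous q-function is of order $\lambda^{-1}\min\{1,(\lambda\gamma)^{-1/(p-2)}\}$. When one regime is nondegenerate, the worst uniform loss of the best admissible policy is of the order of its square.

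The lower bounds apply to the full framework of [16], which contains the example. The upper bounds rely on additive noise and compact actions. They do not cover controlled volatility, and in particular they do not cover the mean-variance application in [16].
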